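\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\hypersetup{citecolor=blue}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}

\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\qede}{\hfill $\diamond$}
\newcommand{\kl}{\mathcal K\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Robust stability of the Douglas-Rachford iteration]{A short proof of the robust stability of the Douglas-Rachford iteration for a sphere and a line}
\author{Claude}
\date{Autonomous unpublished manuscript}


\subjclass[2020]{47J25, 39A30, 90C26}

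\keywords{Douglas-Rachford iteration, Lyapunov function, robust $\mathcal{KL}$-stability}

\begin{abstract}
We give a short, self-contained proof of Giladi's theorem on the robust $\kl$-stability of the Douglas-Rachford iteration for a sphere and a line in $\R^d$. It rests on a new Lyapunov function, whose decrease in one step is exactly a sum of three non-negative terms. Neither Benoist's convergence theorem nor the robustness theorem of Kellett and Teel is used.
\end{abstract}

\maketitle

\section{Introduction}

For a non-empty closed set $A\subseteq \R^d$, let $P_A$ be the nearest point projection onto $A$ in the Euclidean norm $\|\cdot\|$, and let $R_A = 2P_A-I$ be the associated reflection. The Douglas-Rachford operator of two such sets is
\begin{align}\label{def dr}
T_{A,B} = \frac{I+R_BR_A}{2},
\end{align}
and the \emph{Douglas-Rachford iteration} $x_{n+1} = T_{A,B}x_n$ is used to search for a point of $A\cap B$. It converges when $A$ and $B$ are convex and intersect~\cite{LM79}. For non-convex sets, global convergence has been established only in special situations; see the survey~\cite{LS18}.

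The basic non-convex example is that of a sphere and a line. Let $d\ge 2$, and write points of $\R^d$ as $(a,y)$ with $a\in \R$ and $y\in \R^{d-1}$. Fix $\lambda\in[0,1)$, put $\ell = (\lambda,0,\dots,0)\in \R^{d-1}$ and $\mu = \sqrt{1-\lambda^2}>0$, and consider
\begin{align*}
S = \big\{x\in\R^d ~\big|~ \|x\|=1\big\}, \qquad L_\lambda = \R\times\{\ell\}, \qquad H_+ = (0,\infty)\times \R^{d-1}.
\end{align*}
Inside $H_+$, the sphere meets the line at the single point $x^* = (\mu,\ell)$. Each $x\in H_+$ has a polar form
\begin{align}\label{polar}
x = r\,(c,s), \qquad r = \|x\|, \quad c>0, \quad s\in \R^{d-1}, \quad c^2+\|s\|^2 = 1.
\end{align}
Since $P_Sx = (c,s)$ and $P_{L_\lambda}(a,y) = (a,\ell)$, the operator $T = T_{S,L_\lambda}$ of~\eqref{def dr} is given by
\begin{align}\label{for dr}
Tx = \big(c,\ \ell+(r-1)s\big).
\end{align}
Thus $T$ is a continuous map of $H_+$ into itself, and $Tx^*=x^*$. The opposite half-space is a mirror image and needs no separate treatment.

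Borwein and Sims~\cite{BS11} proved that the iteration converges locally, and conjectured that it converges on all of $H_+$. After partial progress in~\cite{AB13}, Benoist~\cite{Ben15} proved the conjecture by showing that
\begin{align}\label{def F}
F(a,y) = \frac12\|y-\ell\|^2+\frac{a^2}{2}-\lambda\log\Big(1+\sqrt{1-a^2}\Big)+\lambda\sqrt{1-a^2}-(1-\lambda)\log a
\end{align}
decreases along the iteration in the slab $0<a\le 1$. Dao and Tam~\cite{DT17} extended his construction to graphs of functions. Giladi~\cite{Gil16} showed that the convergence survives small errors committed at every step: the iteration is robustly $\kl$-stable on $H_+$. His proof starts from Benoist's theorem, builds a continuous modulus of decrease for $F\circ T-F(x^*)$, and then applies a general theorem of Kellett and Teel~\cite[Thm.~2.8]{KT05}.

The purpose of this note is to derive Giladi's results directly from~\eqref{for dr}. Let
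\begin{align*}
h(t) = t-1-\log t, \qquad t>0.
\end{align*}
This function decreases strictly on $(0,1]$ to $h(1)=0$ and increases strictly on $[1,\infty)$. In place of $F$ we use
\begin{align}\label{def V}
V(a,y) = \|y-\ell\|^2+\frac12(a-\mu)^2+\mu^2\,h\Big(\frac a\mu\Big),
\end{align}
which is smooth on the whole of $H_+$ and satisfies
\begin{align}\label{lower}
V(x^*) = 0, \qquad V(x)\ge \frac12\|x-x^*\|^2.
\end{align}
A few lines of algebra express $V(x)-V(Tx)$ as a sum of three non-negative terms (Proposition~\ref{prop identity}), and this identity does the work of Benoist's theorem. The function $V$ and the identity appear to be new. The idea of adding to $\|y-\ell\|^2$ a function of $a$ with a logarithmic singularity is due to Benoist. The idea of spending part of the decrease on the perturbations is the standard one behind~\cite[Thm.~2.8]{KT05}; see also~\cite[Cor.~5.6]{GR17}. Here it is short enough to be carried out in full.

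Section~\ref{sec prelim} contains the definitions and the statements, and Section~\ref{sec proofs} contains the proofs.

\section{Preliminaries and main results}\label{sec prelim}

\subsection{Stability notions for discrete time systems}

We use the terminology of~\cite{KT05}, in the form adopted in~\cite{Gil16}. Write $\R_+=[0,\infty)$, $\Z_+ = \{0,1,2,\dots\}$, and $B[x,\rho]$ for the closed ball with centre $x$ and radius $\rho$. A function from $\R_+$ to $\R_+$ is \emph{positive definite} if it vanishes at $0$ and nowhere else. It is of class $\mathcal K$ if it is continuous, strictly increasing and vanishes at $0$, and of class $\mathcal K_\infty$ if it is moreover unbounded. The class $\kl$ consists of those $\beta:\R_+\times\R_+\to\R_+$ for which each $\beta(\cdot,t)$ is of class $\mathcal K$ and each $\beta(p,\cdot)$ is non-increasing with limit $0$.

In this subsection $T$ may be any map of a set $\cD\subseteq\R^d$ into itself, and $\omega_1,\omega_2:\cD\to\R_+$ are continuous. For $\sigma:\cD\to\R_+$ with $B[x,\sigma(x)]\subseteq\cD$ for all $x\in\cD$, the $\sigma$-perturbation of $T$ is the set-valued map
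\begin{align*}
T_\sigma x = \bigcup_{u\in B[x,\sigma(x)]}B[Tu,\sigma(Tu)].
\end{align*}
It allows one error before $T$ is applied and another one afterwards. Let $\cS_\sigma(x,T)$ be the set of sequences $\phi(x,\cdot)$ with $\phi(x,0)=x$ and $\phi(x,n+1)\in T_\sigma\phi(x,n)$ for $n\in \Z_+$, and let $\cS_\sigma(K,T) = \bigcup_{x\in K}\cS_\sigma(x,T)$. Put
\begin{align*}
\cA_\sigma = \big\{x\in\cD~\big|~\omega_1(\phi(x,n)) = 0 \text{ for all } \phi\in\cS_\sigma(x,T),\ n\in\Z_+\big\},
\end{align*}
and write $\cA$ for this set in the unperturbed case $\sigma\equiv0$.

\begin{defin}\label{def robust}
The iteration $x_{n+1}=Tx_n$ is \emph{robustly $\kl$-stable} on $\cD$ with respect to $(\omega_1,\omega_2)$ if there are a continuous $\sigma:\cD\to\R_+$ and a function $\beta\in\kl$ for which
\begin{enumerate}
\item\label{it ball} $B[x,\sigma(x)]\subseteq\cD$ for every $x\in\cD$;
\item\label{it pos} $\sigma>0$ on $\cD\setminus\cA$;
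\item\label{it set} $\cA_\sigma=\cA$;
\item\label{it kl} $\omega_1(\phi(x,n))\le\beta(\omega_2(x),n)$ for every $x\in\cD$, $\phi\in\cS_\sigma(x,T)$ and $n\in\Z_+$.
\end{enumerate}
\end{defin}

\begin{defin}\label{def lyap}
We call $V:\cD\to\R_+$ a \emph{Lyapunov function} for $T$ with respect to $(\omega_1,\omega_2)$ if its zero set is $\cA$ and, for some $\alpha_1,\alpha_2\in\mathcal K_\infty$ and some continuous positive definite $\alpha$,
\begin{align*}
\alpha_1(\omega_1(x))\le V(x)\le\alpha_2(\omega_2(x)) \quad\text{and}\quad V(Tx)\le V(x)-\alpha(V(x)) \qquad\text{for all } x\in\cD.
\end{align*}
\end{defin}

\subsection{The main results}

From now on $T$ is the Douglas-Rachford operator~\eqref{for dr} and $V$ is the function~\eqref{def V}. The following two theorems are the main results of~\cite{Gil16}. There the first one is stated as the existence of a suitable function $V$; we prove it with our explicit choice.

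\begin{thm}\label{thm kl}
Let $\lambda\in[0,1)$ and $\omega_1=\omega_2=V$. Then $\cA=\{x^*\}$, $V$ is a continuous Lyapunov function for $T$ on $H_+$, and the iteration $x_{n+1}=Tx_n$ is robustly $\kl$-stable on $H_+$ with respect to $(\omega_1,\omega_2)$.
\end{thm}

\begin{thm}\label{thm converge}
Let $\lambda\in[0,1)$. There is a continuous function $\tau:H_+\to\R_+$, positive on $H_+\setminus\{x^*\}$, such that every compact set $K\subseteq H_+$ satisfies
\begin{align*}
\lim_{n\to\infty}\ \sup_{\phi\in\cS_\tau(K,T)}\|\phi(x,n)-x^*\| = 0.
\end{align*}
\end{thm}

The unperturbed orbit of $x$ belongs to $\cS_\tau(x,T)$, so we also obtain a new proof of Benoist's result that $T^nx\to x^*$ for every $x\in H_+$.

\section{Proofs of Theorem~\ref{thm kl} and Theorem~\ref{thm converge}}\label{sec proofs}

For $x\in H_+$, denote the decrease of $V$ in one step by
\begin{align*}
W(x) = V(x)-V(Tx).
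\end{align*}

\begin{prop}\label{prop identity}
If $x=r\,(c,s)\in H_+$ is written as in~\eqref{polar}, then
\begin{align}\label{identity}
W(x) = r\|s-\ell\|^2+\frac12c^2(r-1)^2+\mu^2h(r).
\end{align}
\end{prop}

\begin{proof}
Up to an additive constant, $V(a,y)$ equals $\|y-\ell\|^2+\big(\frac12a^2-\mu^2\log a\big)$. By~\eqref{for dr}, $T$ sends $(rc,rs)$ to $(c,\ell+(r-1)s)$. Hence the first summand drops by
\begin{align}
\nonumber \|rs-\ell\|^2-(r-1)^2\|s\|^2 &= (2r-1)\|s\|^2-2r\langle s,\ell\rangle+\|\ell\|^2
\\
\nonumber &= r\|s-\ell\|^2+(r-1)\big(\|s\|^2-\|\ell\|^2\big)
\\
\label{first} &= r\|s-\ell\|^2+(r-1)(\mu^2-c^2),
\end{align}
where the last line uses $\|s\|^2=1-c^2$ and $\|\ell\|^2=1-\mu^2$. The second summand drops by
\begin{align}\label{second}
\frac12c^2(r^2-1)-\mu^2\log r = \frac12c^2(r-1)^2+\mu^2h(r)-(r-1)(\mu^2-c^2).
\end{align}
Adding~\eqref{first} and~\eqref{second} gives~\eqref{identity}.
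\end{proof}

\begin{remark}
The computation shows how $V$ is found. For a function of the form $\|y-\ell\|^2+g(a)$, we want the term $(r-1)(\mu^2-c^2)$ in~\eqref{first}, which has no definite sign, to cancel against the linear part $(r-1)\,c\,g'(c)$ of $g(rc)-g(c)$. This means $c\,g'(c)=c^2-\mu^2$, which gives~\eqref{def V}. Benoist's function~\eqref{def F} comes from a different requirement, namely that in the plane the step $x-Tx$ be tangent to the level curve through $Tx$; see~\cite[Sec.~3.1]{Lin20}. Giving up tangency is what removes the square roots and the restriction $a\le1$. \qede
\end{remark}

Next we bound $W$ from below in terms of $V$, using a variant of the classical Lipschitz envelope.

\begin{prop}\label{prop alpha}
There is a non-decreasing, $1$-Lipschitz, positive definite $\alpha:\R_+\to\R_+$ with
\begin{align}\label{decrease}
V(Tx)\le V(x)-\alpha(V(x)) \qquad\text{for all } x\in H_+.
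\end{align}
\end{prop}

\begin{proof}
By~\eqref{identity}, $W\ge0$. Set
\begin{align*}
\alpha(t) = \inf_{u\in H_+}\max\big\{W(u),\ t-V(u)\big\}.
\end{align*}
As an infimum of non-negative, non-decreasing, $1$-Lipschitz functions of $t$, $\alpha$ has the same three properties. The choice $u=x$ gives $\alpha(V(x))\le W(x)$. This is~\eqref{decrease}, and for $x=x^*$ it yields $\alpha(0)=0$.

Suppose that $\alpha(t)=0$. Then for each $k\ge1$ there is $u_k=r_k(c_k,s_k)\in H_+$ with $W(u_k)\le1/k$ and $t\le V(u_k)+1/k$. Since $\mu>0$, the last term in~\eqref{identity} forces $r_k\to1$. The first term then forces $s_k\to\ell$, so that $c_k=\sqrt{1-\|s_k\|^2}\to\mu$. Thus $u_k\to x^*$, whence $V(u_k)\to0$ and $t=0$.
\end{proof}

It remains to give up one third of the decrease in~\eqref{decrease} for each of the two errors in $T_\sigma$.

\begin{proof}[Proof of Theorem~\ref{thm kl}]
By~\eqref{lower}, $V$ vanishes only at the fixed point $x^*$, so $\cA=\{x^*\}$ is its zero set. Together with Proposition~\ref{prop alpha}, this shows that $V$ satisfies Definition~\ref{def lyap} with $\alpha_1(t)=\alpha_2(t)=t$.

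Let $G$ be the set of pairs $(x,u)\in H_+\times H_+$ such that
\begin{align}\label{def G}
V(Tu)<V(x)-\tfrac23\alpha(V(x)) \qquad\text{and}\qquad V(u)<V(x)+\tfrac13\alpha(V(x)).
\end{align}
Since $T$, $V$ and $\alpha$ are continuous, $G$ is open in $\R^{2d}$. By Proposition~\ref{prop alpha}, it contains $(x,x)$ for every $x\in H_+$ except $x^*$. Therefore
\begin{align*}
\sigma(x) = \tfrac12\dist\big((x,x),\ \R^{2d}\setminus G\big)
\end{align*}
is a continuous function on $H_+$ which vanishes exactly at $x^*$. If $u\in B[x,\sigma(x)]$, then either $(x,u)\in G$ or $u=x=x^*$. In both cases $u\in H_+$, and the inequalities~\eqref{def G} hold with $\le$ in place of $<$. Moreover $T_\sigma x^*=\{x^*\}$, so $\cA_\sigma=\{x^*\}$. We have verified conditions~\eqref{it ball}--\eqref{it set} of Definition~\ref{def robust}.

Now let $z\in T_\sigma x$, say $z\in B[Tu,\sigma(Tu)]$ with $u\in B[x,\sigma(x)]$. The first inequality of~\eqref{def G} for the pair $(x,u)$ gives $V(Tu)\le V(x)-\frac23\alpha(V(x))$, and in particular $\alpha(V(Tu))\le\alpha(V(x))$. The second inequality for the pair $(Tu,z)$ then gives
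\begin{align*}
V(z)\le V(Tu)+\tfrac13\alpha(V(Tu))\le V(x)-\tfrac13\alpha(V(x)) = \gamma(V(x)),
\end{align*}
where $\gamma(t)=t-\frac13\alpha(t)$. As $\alpha$ is $1$-Lipschitz and $\alpha(0)=0$, the function $\gamma$ and its iterates $\gamma^n$ are of class $\mathcal K$. By induction,
\begin{align}\label{kl bound}
V(\phi(x,n))\le\gamma^n(V(x)) \qquad\text{for all } x\in H_+,\ \phi\in\cS_\sigma(x,T),\ n\in\Z_+.
\end{align}
For each $p\ge0$ the sequence $\gamma^n(p)$ is non-negative and non-increasing. Its limit is a fixed point of $\gamma$, that is, a zero of $\alpha$, and so it equals $0$. Hence $\beta(p,t)=\gamma^{\lfloor t\rfloor}(p)$ is of class $\kl$, and~\eqref{kl bound} is condition~\eqref{it kl}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm converge}]
Take $\tau=\sigma$, and let $M$ be an upper bound for $V$ on the compact set $K$. Then
\begin{align*}
\sup_{\phi\in\cS_\tau(K,T)}\|\phi(x,n)-x^*\|^2 \stackrel{\eqref{lower}}{\le} 2\sup_{\phi\in\cS_\tau(K,T)}V(\phi(x,n)) \stackrel{\eqref{kl bound}}{\le} 2\gamma^n(M),
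\end{align*}
and the right hand side tends to $0$ as $n\to\infty$.
\end{proof}

\begin{remark}
When $\lambda=0$, $T$ maps the entire ray $\{(a,0)~|~a>0\}$ to $x^*$. The function $F\circ T-F(x^*)$ used in~\cite{Gil16} then vanishes on this ray, and not only at $x^*$. Since $V$ is defined on $H_+$ without composing with $T$, the proofs above cover $\lambda=0$ along with all other values. \qede
\end{remark}

\end{document}
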